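\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^n_+}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oG}{\overline{\Gamma}}
\newcommand{\hG}{\widehat{\Gamma}}
\let\phi=\varphi
\let\epsilon=\varepsilon
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Small gain theorems without monotonicity and construction of ISS Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the small gain theorem of Dashkovskiy, R\"uffer, and Wirth the influence of the neighbors on a subsystem is aggregated by a monotone function. We ask what remains if monotonicity is dropped, so that a neighbor may also inhibit. For continuous gain operators in which every subsystem has an unbounded external gain, we give a condition that is necessary and sufficient for all networks with these gains to be input-to-state stable (ISS) with a common asymptotic gain. It yields the least such gain and an ISS Lyapunov function that depends smoothly on those of the subsystems. We determine the sign patterns for which the classical small gain condition still forces bounded unforced solutions to converge to zero. For homogeneous gains with additive input, the single $\Omega$-path of the monotone theory is replaced by finitely many. For nine subsystems with rational piecewise linear gains of this kind, it is undecidable whether all networks are ISS, and the number of paths needed has no computable bound.
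\end{abstract}

\section{Introduction}

A large system is often known only through estimates for its parts. Small gain theorems turn such estimates into a proof of stability for the whole. They are most useful when the estimates are allowed to record the features of the coupling on which stability depends.

Within the framework of input-to-state stability (ISS) \cite{Son89}, the feedback loop of two systems was treated in \cite{JTP94} and, in terms of Lyapunov functions, in \cite{JMW96}. Finite networks followed in \cite{DRW07,DRW10,KJ11}, and the operators that arise there were studied in \cite{Ruf10}. More recent work concerns infinite networks \cite{MKG21,Kaw25}. In all of these papers the gains are monotone: a larger neighbor is never less harmful than a smaller one. General supply rates and gains that vary with the region have been considered for two subsystems \cite{Ito06,SAP15}. Inhibitory couplings are covered by \cite{AS03} when the subsystems are monotone control systems, and by \cite{HSS03} for symmetric threshold-linear equations. These last two results use much more information about the dynamics than an ISS estimate provides.

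To formulate our question we recall the result of Dashkovskiy, R\"uffer, and Wirth \cite{DRW10}, ignoring external inputs for the moment. Subsystem $i$ has a Lyapunov function $V_i$ that decreases whenever
\[
V_i\geq\Gamma_i(V_1,\ldots,V_n).
\]
The operator $\Gamma$ is built from gains and monotone aggregation functions. If it is irreducible and satisfies
\begin{equation}\label{sgc}
\Gamma(s)\not\geq s\qquad\text{for all }s\in\Rnp\setminus\{0\},
\end{equation}
then there is an $\Omega$-path, that is, a suitably regular increasing curve $\sigma$ with $\Gamma(\sigma)<\sigma$. The function $\max_i\sigma_i^{-1}(V_i)$ is then a Lyapunov function for the network. Points with $\Gamma(s)<s$ are obtained from the Knaster--Kuratowski--Mazurkiewicz theorem, and this step needs only continuity of $\Gamma$. It is therefore natural to ask: \emph{what is the small gain theorem for aggregation functions that are not monotone?}

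There are two obvious candidates. One may keep \eqref{sgc}, but this is not sufficient, already for three subsystems. Or one may apply \eqref{sgc} to the least monotone majorant of $\Gamma$. This discards all inhibition, and even for threshold-linear gains it can underestimate the admissible coupling strength by a factor $n/2$.

The correct condition involves sequences of points. The estimates allow $V_i$ to fall at any time, and to rise as long as it is below $\Gamma_i$. We call a finite sequence of such changes an \emph{ascent} if every coordinate ends higher than it started. Our results are as follows.

\begin{itemize}
\item Let the gain operator be continuous and monotone in the external input, and let every subsystem have an unbounded external gain. All networks with this operator are ISS with a common asymptotic gain if and only if the starting points of ascents are bounded by a $\Kinf$ function of the input. In that case these points determine the least gain, and each network has an ISS Lyapunov function $W(V_1,\ldots,V_n)$ with $W$ smooth away from the origin (Theorems~\ref{main} and \ref{converse}). No irreducibility or subadditivity is needed.
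\item A simple rule describes the sign patterns for which \eqref{sgc} still guarantees that bounded unforced solutions tend to zero (Theorem~\ref{pattern}).
\item For homogeneous operators with additive input the condition is equivalent to the existence of an invariant finite union of boxes. This gives a Lyapunov function $\min_k\max_iV_i/\sigma_i^k$ built from finitely many $\Omega$-paths. If the operator is also Lipschitz, the condition is necessary for ISS of all networks even when no common gain is required (Theorem~\ref{homog}).
\item For $n=9$ and rational piecewise linear operators of this kind the condition is undecidable, and the number of paths has no computable bound (Theorem~\ref{undec}). In the monotone case one path suffices.
\end{itemize}

Several ideas are borrowed from other fields. Summing functions attached to trapping regions is the method of Conley theory, and its version for cone fields \cite{FS12,BS18} is close to our construction. The link between potentials and the absence of cycles of coordinate updates is familiar from game theory \cite{MS96}. Our moves are asynchronous updates in which values may also be lost, as in the lossy counter machines of \cite{May03}. The undecidability proof starts from Hooper's theorem \cite{Hoo66}, as in \cite{BBKPT01}; the additional task is to enforce a computation through one-sided estimates alone.

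Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:examples} contains two examples. The small gain condition is introduced in Section~\ref{sec:cond}, and the main theorems are given in Section~\ref{sec:lyap}. Sign patterns are the subject of Section~\ref{sec:pattern}. In Section~\ref{sec:appl} we treat homogeneous and linear gains and return to the examples. Three constructions used along the way are deferred to Section~\ref{sec:constr}. Undecidability is proved in Section~\ref{sec:nine}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
For vectors, $s\leq t$ and $s<t$ mean that the inequality holds in every component. Maxima and the parts $s^\pm=\max\{\pm s,0\}$ are taken componentwise. We write $\one=(1,\ldots,1)$ and $e_i$ for the unit vectors. The $1$-norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. The vector obtained from $s$ by replacing $s_i$ with $a$ is $s[i\leftarrow a]$. A set $D\subset\Rnp$ is a \emph{lower set} if $0\leq t\leq s\in D$ implies $t\in D$. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_+$.

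\subsection{Problem statement}
We study interconnections
\begin{equation}\label{sys}
\dot x_i=f_i(x,u),\qquad x_i\in\R^{N_i},\quad u\in\R^M,\quad i=1,\ldots,n,
\end{equation}
with continuous $f=(f_1,\ldots,f_n)$ and measurable, essentially bounded inputs. Solutions need not be unique, and stability statements refer to all of them.

Each subsystem comes with a function $V_i:\R^{N_i}\to\R_+$ that is bounded above and below by $\Kinf$ functions of $\|x_i\|$ and is locally Lipschitz away from the origin. We put $V(x)=(V_1(x_1),\ldots,V_n(x_n))$. For $x_i\neq0$ let
\[
\dot V_i(x,u)=\max\{\langle\zeta,f_i(x,u)\rangle:\zeta\in\partial V_i(x_i)\},
\]
where $\partial$ is Clarke's generalized gradient \cite{CLSW98}. This function is upper semicontinuous.

\begin{assumption}\label{ass}
A gain operator is a continuous map $\oG:\Rnp\times\R_+\to\Rnp$ with $\oG(0,0)=0$ such that, for some $\gamma\in\Kinf$ and all $i$, the component $\oG_i(s,r)$ is independent of $s_i$, is nondecreasing in $r$, and is at least $\gamma(r)$.
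\end{assumption}

No monotonicity in $s$ is assumed. The lower bound can always be achieved by passing to $\max\{\oG(s,r),r\one\}$; our necessity statements then refer to the enlarged operator. We write $\Gamma(s)=\oG(s,0)$, and we say that the input is \emph{additive} if $\oG(s,r)=\Gamma(s)+r\one$.

\begin{definition}
A \emph{network with gain operator $\oG$} is a system \eqref{sys} together with functions $V_i$ such that, for all $i$, $u$, and $x$ with $x_i\neq0$,
\begin{equation}\label{impl}
V_i(x_i)\geq\oG_i(V(x),\|u\|)\quad\Longrightarrow\quad\dot V_i(x,u)<0.
\end{equation}
\end{definition}

In \cite{DRW10} the component $\oG_i$ is a monotone aggregation of gains, and a positive definite decay rate is required in \eqref{impl}. The networks that we construct for necessity even have $\dot V_i\leq-V_i$ there, so our theorems hold under either convention.

\subsection{Stability}
System \eqref{sys} is ISS if its solutions exist for all $t\geq0$ and satisfy $\|x(t)\|\leq\beta(\|x(0)\|,t)+\kappa(\|u\|_\infty)$ for some $\beta\in\mathcal{KL}$ and $\kappa\in\Kinf$. Let $U$ be a function of $x$ with the properties required of the $V_i$, and define $\dot U$ in the same way. We call $U$ an \emph{ISS Lyapunov function} if for some $\phi\in\Kinf$
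\begin{equation}\label{lyap}
x\neq0,\quad\|u\|\leq\phi(|V(x)|)\quad\Longrightarrow\quad\dot U(x,u)<0.
\end{equation}
By semicontinuity and compactness, the conclusion can be strengthened to $\dot U\leq-\alpha(\|x\|)$ with $\alpha$ positive definite. So this is the usual notion, and it implies ISS; see \cite[Section~2.3]{DRW10}.

We call $\chi\in\Kinf$ a \emph{common asymptotic gain} for $\oG$ if
\[
\limsup_{t\to\infty}|V(x(t))|\leq\chi(\|u\|_\infty)
\]
for every solution of every network with gain operator $\oG$.

\section{Examples for nonmonotone aggregation}\label{sec:examples}

Let $G$ be a real matrix with zero diagonal and let
\begin{equation}\label{linear}
\Gamma(s)=(Gs)^+.
\end{equation}
Positive entries describe activation and negative entries inhibition. This operator, with additive input and $V_i=|x_i|$, is a gain operator for every network of threshold-linear neurons
\[
\dot x_i=a_i(x)\bigl(-x_i+d_i(x)\,\Gamma_i(|x_1|,\ldots,|x_n|)+\tfrac12u_i\bigr)
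\]
with continuous rates $a_i>0$ and continuous efficacies $|d_i|<1$. The least monotone majorant of \eqref{linear} is $s\mapsto G^+s$.

\subsection{A ring with backward inhibition}\label{ex:ring}
For $n=3$, with indices taken modulo $3$, let
\[
\Gamma_i(s)=2(s_{i-1}-s_{i+1})^+.
\]
If $\Gamma(s)\geq s$ and $s_i>0$, then $s_{i-1}>s_{i+1}\geq0$. For $s\neq0$ this inequality therefore holds for all $i$, which is impossible. Hence \eqref{sgc} holds. Moreover $\Gamma(\one)=0$, so the diagonal is an $\Omega$-path. Nevertheless we shall find a network with these gains that oscillates without input.

\subsection{Two pools with lateral inhibition}\label{ex:pools}
Split the indices into nonempty pools $P$ and $Q$ of sizes $p$ and $q$. For $g>0$ let
\[
\Gamma_i(s)=\Bigl(g\sum_{j\in Q}s_j-\sum_{j\in P\setminus\{i\}}s_j\Bigr)^+,\qquad i\in P,
\]
and symmetrically for $i\in Q$. The monotone theory requires the spectral radius of $G^+$ to be less than one, that is, $g<1/\sqrt{pq}$. We shall see that the exact condition is $g<1$, whatever the sizes of the pools.

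\section{Ascents and the small gain condition}\label{sec:cond}

\begin{definition}
Let $r\geq0$. An \emph{$r$-move} leads from $s\in\Rnp$ to $s[i\leftarrow a]$, where either $0\leq a\leq s_i$ (a \emph{lowering}) or $s_i<a<\oG_i(s,r)$ (a \emph{raise}). An \emph{$r$-run} is a finite sequence of $r$-moves, and $R_r(s)$ is the set of endpoints of the $r$-runs starting at $s$. A run from $s$ to a point $t>s$ is an \emph{ascent}. We put
\[
A_r=\{s:\ t>s\text{ for some }t\in R_r(s)\},\qquad\chi^*(r)=\sup_{s\in A_r}|s|.
\]
The operator $\oG$ satisfies the \emph{dynamic small gain condition} if
\begin{equation}\label{dsgc}\tag{dSGC}
\chi^*(r)\leq\chi(r)\quad\text{for some }\chi\in\Kinf\text{ and all }r>0.
\end{equation}
\end{definition}

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $s\in A_r$, then $s+\delta\one\in A_r$ for all small $\delta>0$.
\item For $r>0$ the set $R_r(s)$ is a lower set containing $[0,\gamma(r))^n$.
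\item If $r'\geq r$ and $\gamma(r')>|s|$, then $R_r(s)\subset R_{r'}(0)\subset A_{r'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The raises of a run are subject to finitely many strict inequalities. A run therefore remains a run when all its points are shifted by $\delta\one$ with $\delta$ small. This gives (i). Item (ii) follows from Assumption~\ref{ass}, and it implies the first inclusion in (iii). Now let $t\in R_{r'}(0)$. From $t$ we can move to $0$, then to $\delta\one$, and then along the shifted run to $t+\delta\one$. Thus $t\in A_{r'}$.
\end{proof}

The next result places the new condition between the two candidates of the introduction. Let $\hG(s,r)=\max_{0\leq t\leq s}\oG(t,r)$ be the least monotone majorant of $\oG$. It is continuous, and we write $\hG(s)=\hG(s,0)$.

\begin{proposition}\label{between}
If $s<\oG(s,r)$, then $s\in A_r$. If $s\in A_r$, then $m<\hG(m,r)$ for some $m>s$. In particular, for monotone $\oG$ and $r>0$,
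\[
\chi^*(r)=\sup\{|s|:\ s<\oG(s,r)\}.
\]
\end{proposition}

\begin{proof}
For the first claim, raise each coordinate in turn by a small amount. For the second, let $m$ be the componentwise maximum of the points of an ascent from $s$. As $m_i>s_i$, the value $m_i$ is produced by a raise from some point $t\leq m$. Hence $m_i<\oG_i(t,r)\leq\hG_i(m,r)$.
\end{proof}

\begin{remark}\rm
The hypothesis of \cite[Theorem~5.3]{DRW10} is that $\oG$ is monotone and that $\oG(\sigma(\tau),\phi(\tau))<\sigma(\tau)$ for $\tau>0$, where $\sigma\in\Kinf^n$ and $\phi\in\Kinf$. After decreasing $\phi$ this also holds for $\max\{\oG,r\one\}$. It implies \eqref{dsgc}. Indeed, let $0\neq s<\oG(s,r)$ and let $\tau$ be minimal with $s\leq\sigma(\tau)$. If $r\leq\phi(\tau)$, then $s<\sigma(\tau)$, contrary to minimality. So $|s|\leq|\sigma(\phi^{-1}(r))|$.
\end{remark}

\section{Lyapunov functions}\label{sec:lyap}

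The role of the $\Omega$-path is taken over by a family of barriers, one through each point that does not start an ascent. Their construction is deferred to Section~\ref{sec:barrier}.

\begin{proposition}\label{barrier}
Consider a network with gain operator $\oG$. Let $r>0$ and $s\in\Rnp\setminus A_r$, and suppose that $|t|\leq b$ on $R_r(s)$. Then there is a smooth monotone function $h:\Rnp\to[0,1]$ such that
\begin{enumerate}
\item $\nabla h(s)\neq0$;
\item $h(t)=0$ if $|t|\leq\gamma(r)/2$, and $h(t)=1$ if $|t|\geq2b$;
\item $\partial_ih(t)=0$ if $t_i\leq\gamma(r)/2$;
\item if $\|u\|\leq r$ and $\partial_ih(V(x))>0$, then $\dot V_i(x,u)<0$.
\end{enumerate}
If every $\oG_i$ is strictly increasing in $r$, and (iv) is required only for $\|u\|\leq r/2$, then $h$ can be chosen independently of the network.
\end{proposition}

By (iii) the function $H=h\circ V$ is locally Lipschitz. The chain rule \cite{CLSW98} gives
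\begin{equation}\label{chain}
\dot H(x,u)\leq\sum_{i:\,x_i\neq0}\partial_ih(V(x))\,\dot V_i(x,u).
\end{equation}
For $\|u\|\leq r$ the right side is nonpositive, and it is negative where $\nabla h(V(x))\neq0$.

\begin{theorem}\label{main}
Let $\oG$ satisfy Assumption~\ref{ass} and \eqref{dsgc}. Then every network with gain operator $\oG$ has the following properties.
\begin{enumerate}
\item It has an ISS Lyapunov function $U=W\circ V$, where $W$ is monotone and is smooth on $\Rnp\setminus\{0\}$. If every $\oG_i$ is strictly increasing in $r$, one function $W$ serves for all networks.
\item If $r>0$ and $\|u\|_\infty\leq r$, then every limit point of $V(x(t))$ as $t\to\infty$ lies in $A_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Define the $\Kinf$ functions
\[
\bar r(\tau)=\chi^{-1}(\tau/2),\qquad b(\tau)=\chi\bigl(\max\{\bar r(\tau),\gamma^{-1}(2\tau)\}\bigr).
\]
Let $s\neq0$ and $r=\bar r(|s|)$. Then $s\notin A_r$, and by Lemma~\ref{basic}(iii) we have $|t|\leq b(|s|)$ on $R_r(s)$. Proposition~\ref{barrier} provides a barrier $h_s$. By compactness, for each $l\in\mathbb Z$ there is a finite subset $S_l$ of the shell $\{s\in\Rnp:2^l\leq|s|\leq2^{l+1}\}$ such that the sets $\{\nabla h_s\neq0\}$, $s\in S_l$, cover this shell. Put
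\begin{equation}\label{Wdef}
W=\sum_{l\in\mathbb Z}\frac{2^l}{\#S_l}\sum_{s\in S_l}h_s .
\end{equation}

The $l$th term takes values in $[0,2^l]$. It vanishes for $|t|\leq\gamma(\bar r(2^l))/2$, and it equals $2^l$ for $|t|\geq2b(2^{l+1})$. Hence the series converges, and on a compact subset of $\Rnp\setminus\{0\}$ all but finitely many terms are constant. It follows that $W$ is smooth and positive away from $0$, tends to $W(0)=0$ as $t\to0$, and tends to infinity with $|t|$. All gradients in \eqref{Wdef} are nonnegative, so $\nabla W\neq0$ away from $0$.

Let $\phi(\tau)=\frac12\bar r(b^{-1}(\tau/2))$, and suppose that $t=V(x)\neq0$ and $\|u\|\leq\phi(|t|)$. If $\nabla h_s(t)\neq0$, then $|t|\leq2b(|s|)$, and so $\|u\|\leq\bar r(|s|)/2$. Thus in \eqref{chain} every barrier contributes a nonpositive amount, and at least one contributes a negative amount. This proves \eqref{lyap}. The claim about a common $W$ follows from the last sentence of Proposition~\ref{barrier}.

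(ii) By (i) the solution is bounded. Hence $\dot x$ is bounded and $V(x(\cdot))$ is uniformly continuous. Suppose that $s\notin A_r$ is a limit point. The set $R_r(s)$ is bounded by Lemma~\ref{basic}(iii), so there is a barrier $h$ for $s$ and $r$. The nonnegative function $h(V(x(t)))$ is nonincreasing. By \eqref{chain} and semicontinuity, its derivative is bounded above by a negative constant for almost all $t$ such that $V(x(t))$ lies in a certain neighborhood of $s$. By uniform continuity the total time spent in that neighborhood is infinite. This is a contradiction.
\end{proof}

Item (ii) cannot be improved, as the following converse shows. It is proved in Section~\ref{sec:periodic}.

\begin{theorem}\label{converse}
Let $\oG$ satisfy Assumption~\ref{ass}, let $r\geq0$, and let $0<s\in A_r$. Then there is a network with gain operator $\oG$, smooth $f$, and $V_i=\|x_i\|$ that has, for the constant input $u\equiv r$, a periodic solution with $V(x(0))=s$.
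\end{theorem}

\begin{corollary}[Exact small gain theorem]\label{exact}
Under Assumption~\ref{ass}, all networks with gain operator $\oG$ are ISS with a common asymptotic gain if and only if \eqref{dsgc} holds. In this case $\chi\in\Kinf$ is a common asymptotic gain if and only if $\chi\geq\chi^*$ on $(0,\infty)$.
\end{corollary}

\begin{proof}
If $\chi\geq\chi^*$, apply Theorem~\ref{main} and let $r\downarrow\|u\|_\infty$. Conversely, let $\chi$ be a common asymptotic gain. Theorem~\ref{converse} gives $|s|\leq\chi(r)$ for all positive $s\in A_r$, and Lemma~\ref{basic}(i) extends this to all of $A_r$.
\end{proof}

\section{Sign patterns and the classical condition}\label{sec:pattern}

We now determine how much monotonicity the classical condition \eqref{sgc} needs. A \emph{sign pattern} is a directed graph on $\{1,\ldots,n\}$, without loops or multiple edges, in which each edge carries one of the labels $+$, $-$, $\pm$. A continuous map $\Gamma:\Rnp\to\Rnp$ with $\Gamma(0)=0$ \emph{has this pattern} if $\Gamma_i$ depends on $s_j$ only when $j\to i$ is an edge, is nondecreasing in $s_j$ when the label is $+$, and is nonincreasing in $s_j$ when the label is $-$. The label $\pm$ imposes no restriction.

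Edges labeled $+$ or $\pm$ are called \emph{activating}. The strongly connected components of the graph of activating edges are called \emph{blocks}.

\begin{theorem}\label{pattern}
For a sign pattern the following are equivalent.
\begin{enumerate}
\item If an edge $j\to i$ labeled $-$ or $\pm$ has both ends in one block, then it is the only edge from $j$ into that block.
\item For every $\Gamma$ with this pattern that satisfies \eqref{sgc}, the monotone majorant $\hG$ satisfies \eqref{sgc}.
\item For every $\Gamma$ with this pattern that satisfies \eqref{sgc}, and every network with gain operator $\Gamma(s)+r\one$, all bounded solutions for $u\equiv0$ tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $\hG(s)\geq s\neq0$. Among the blocks meeting the support of $s$, choose a block $C$ that receives no activating edge from the others. As $\hG_i$ depends on $s_j$ only along activating edges, we may set $s_j=0$ for $j\notin C$. For $i\in C$ choose $0\leq t^i\leq s$ with $\Gamma_i(t^i)\geq s_i$. If $j\in C$ has exactly one edge into $C$, say $j\to i$, put $t_j=t^i_j$. For all other $j$ put $t_j=s_j$.

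Consider an edge $j\to i$ with $i\in C$. By (i), either $t_j=t_j^i$, or the label is $+$ and $t_j\geq t_j^i$. Hence $\Gamma(t)\geq s\geq t$. Since $\Gamma(0)=0$ we have $t\neq0$, so $\Gamma$ violates \eqref{sgc}.

(ii)$\Rightarrow$(iii). Let $m_i=\limsup_{t\to\infty}V_i(x_i(t))$, and suppose that $\hG_i(m)<a<m_i$. For large $t$ we have $\Gamma_i(V(x(t)))\leq a$. By \eqref{impl} and compactness, $V_i$ then decreases at a rate bounded away from zero whenever $V_i\geq a$. This contradicts $m_i>a$. So $m\leq\hG(m)$, and therefore $m=0$.

(iii)$\Rightarrow$(i). Suppose that (i) fails at a vertex $j$ of a block $C$. Then $C$ contains an edge $j\to i$ labeled $-$ or $\pm$ and a different, activating edge $j\to k$. This is clear if all edges from $j$ into $C$ are activating. Otherwise take one labeled $-$ as $j\to i$, and use that $C$ is strongly connected by activating edges.

Put $\Gamma_l=0$ for $l\notin C$. For $l\in C$ put $\Gamma_l(s)=\min_m\theta_{lm}(s_m)$, where $m\to l$ ranges over the activating edges within $C$ and, if $l=i$, also over the edge $j\to i$. The functions $\theta_{lm}:\R_+\to\R_+$ are continuous and are chosen as follows. For $(l,m)\neq(i,j)$, the function $\theta_{lm}$ is nondecreasing, vanishes on $[0,3]$, and equals $6$ on $[4,\infty)$. The function $\theta_{ij}$ equals $6$ at $1$ and vanishes on $[2,\infty)$. It is nonincreasing if the label is $-$, and it vanishes at $0$ if the label is $\pm$. Then $\Gamma$ has the given pattern.

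If $\Gamma(s)\geq s\neq0$, positivity of $s_l$ propagates backward along activating edges to all of $C$. But $s_k>0$ requires $s_j>3$, while $s_i>0$ requires $s_j<2$. So \eqref{sgc} holds. On the other hand, start with all coordinates in $C$ equal to $4$. Lower $s_j$ to $1$, raise $s_i$ to $5$, raise $s_j$ to $5$, and raise the remaining coordinates in $C$ to $5$. This is an ascent with $r=0$ for the restriction of $\Gamma$ to $C$. Theorem~\ref{converse}, supplemented by $\dot x_l=-x_l$ for $l\notin C$, gives a network with a nonzero periodic solution for $u\equiv0$.
\end{proof}

Condition (i) holds for all patterns on two vertices and for all labelings of a directed cycle. For patterns without the label $\pm$, it says that no inhibitory edge joins two vertices of the same block.

\section{Applications of the small gain theorem}\label{sec:appl}

In this section the input is additive and $\Gamma$ is homogeneous, that is, $\Gamma(\lambda s)=\lambda\Gamma(s)$ for $\lambda\geq0$. Here \eqref{dsgc} has a finite certificate.

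\begin{theorem}[Finitely many $\Omega$-paths]\label{homog}
Let $\oG(s,r)=\Gamma(s)+r\one$ be a gain operator with $\Gamma$ homogeneous. The following are equivalent.
\begin{enumerate}
\item $\oG$ satisfies \eqref{dsgc}.
\item $R_1(0)$ is bounded.
\item There are $\epsilon>0$ and positive vectors $\sigma^1,\ldots,\sigma^K$ such that $B=\bigcup_k[0,\sigma^k]$ satisfies
\begin{equation}\label{inv}
s[i\leftarrow\Gamma_i(s)+\epsilon]\in B\qquad\text{for all }s\in B\text{ and all }i.
\end{equation}
\end{enumerate}
If $\Gamma$ is Lipschitz, they are also equivalent to
\begin{enumerate}
\item[(iv)] Every network with gain operator $\oG$ is ISS.
\end{enumerate}
If no box in (iii) is contained in another, then $\Gamma(\sigma^k)<\sigma^k$ for all $k$. Under (iii), an ISS Lyapunov function for every network is
\begin{equation}\label{minmax}
U(x)=\min_{k}\max_{i}V_i(x_i)/\sigma_i^k .
\end{equation}
If moreover the $\Gamma_i$ are convex, there is one of the form $\max_k\sum_ic^k_iV_i(x_i)$ with finitely many vectors $c^k\geq0$.
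\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is Lemma~\ref{basic}(iii).

(ii)$\Rightarrow$(iii). Let $\lfloor\cdot\rfloor$ denote rounding down to multiples of $\delta>0$, and let $E=\{s\in\Rnp:\lfloor s\rfloor\in R_1(0)\}$. For small $\delta$ we have $\Gamma_i(s)<\Gamma_i(\lfloor s\rfloor)+\frac12$ on $E$. For $s\in E$, rounding $s[i\leftarrow\Gamma_i(s)+\frac12]$ therefore gives a point that is obtained from $\lfloor s\rfloor$ by a $1$-move. So $E$ satisfies \eqref{inv} with $\epsilon=\frac12$. By continuity so does its closure, which is a finite union of boxes.

(iii)$\Rightarrow$(i). Let $W(s)=\min_k\max_is_i/\sigma^k_i$, so that $\lambda B=\{W\leq\lambda\}$. By homogeneity, $\lambda B$ is invariant under $r$-moves if $r\leq\epsilon\lambda$. Since $t>s$ implies $W(t)>W(s)$, we get $W<r/\epsilon$ on $A_r$.

Theorem~\ref{main} gives (i)$\Rightarrow$(iv), and (iv)$\Rightarrow$(ii) is shown in Section~\ref{sec:escape}.

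If no box is contained in another, each $\sigma^k$ is a maximal element of $B$, and \eqref{inv} gives $\Gamma(\sigma^k)+\epsilon\one\leq\sigma^k$. Next, by \eqref{inv} the monotone function $W$ is locally independent of $s_i$ on the relatively open set $\{s_i<\Gamma_i(s)+\epsilon W(s)\}$. If $V(x)\neq0$ lies outside this set and $\|u\|\leq\epsilon W(V(x))$, then $\dot V_i(x,u)<0$. The generalized gradients of $W$ are nonnegative and nonzero, so the chain rule gives \eqref{lyap} for \eqref{minmax}.

Finally, the convex hull of $B$ is a lower set and a polytope. It therefore has the form $\{s\geq0:\max_k\langle c^k,s\rangle\leq1\}$ with nonzero $c^k\geq0$. If the $\Gamma_i$ are convex, it inherits \eqref{inv}, and the preceding argument applies to $W(s)=\max_k\langle c^k,s\rangle$.
\end{proof}

A raise in a $1$-run will be called \emph{essential} if the new value is at least $1$. An essential raise of $s_i$ is possible only if $\Gamma_i(s)>0$.

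\subsection{Application to the examples}
For the ring of Section~\ref{ex:ring} there are $0$-runs from $e_1$ to $\frac32e_2$, from there to $\frac94e_3$, and from there to $\frac{27}8e_1$. Two more raises lead to $\frac{27}8(1,\frac32,\frac12)>e_1$. So $e_1\in A_0$, and Lemma~\ref{basic}(i) and Theorem~\ref{converse} give the announced oscillation.

For the pools of Section~\ref{ex:pools} let $E_P=\sum_{i\in P}(s_i-1)^+$, and define $E_Q$ likewise. Along a $1$-run, $E_P$ can increase only at an essential raise in $P$. Directly after such a raise,
\[
E_P\leq\sum_{i\in P}s_i<g\sum_{j\in Q}s_j+1\leq g(E_Q+n)+1.
\]
For $g<1$ it follows that $\max\{E_P,E_Q\}\leq(gn+1)/(1-g)$ on $R_1(0)$, so all networks are ISS. For $g\geq1$, $i\in P$, and $j\in Q$, all positive multiples of $e_i+e_j$ lie in $A_1$ by Proposition~\ref{between}. Then some network is not ISS.

The number of paths is unbounded already for $P=\{1\}$ and $Q=\{2,3\}$. Scale $B$ and $\epsilon$ so that the largest first coordinate in $B$ is $1$. By \eqref{inv}, $B$ contains $(1,a,g-a)$ for $0\leq a\leq g$, and $\sigma_2^k+\sigma_3^k<1/g$ for all $k$. Each box thus covers an interval of values $a$ of length less than $1/g-g$. Hence $K>g^2/(1-g^2)$.

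\subsection{Application to linear gains of arbitrary sign}
For a real matrix $G$ with zero diagonal and $n\geq2$, let $\lambda^*(G)$ be the infimum of all $\lambda>0$ for which $(Gs)^+/\lambda+r\one$ satisfies \eqref{dsgc}. This number takes the place of the spectral radius $\rho$. The appearance of cliques below is in the spirit of \cite{MS65}.

\begin{proposition}\label{lin}
We have $\rho(G^+)/(n-1)\leq\lambda^*(G)\leq\rho(G^+)$, and for even $n$ the ratio $\rho(G^+)/\lambda^*(G)$ can equal $n/2$. Moreover, take an undirected graph with clique number $\omega$, and for $i\neq j$ let $G_{ij}=1$ if $i$ and $j$ are adjacent and $G_{ij}=-n^2$ otherwise. Then
\[
\omega-1\leq\lambda^*(G)\leq\omega .
\]
\end{proposition}

\begin{proof}
If $\lambda>\rho(G^+)$, there is $\sigma>0$ with $G^+\sigma<\lambda\sigma$, and the box $[0,\sigma]$ satisfies \eqref{inv}. For the lower bound assume $\rho(G^+)>0$ and let $v\geq0$ be a Perron vector. For each $i$ with $v_i>0$ there is $j$ with $G^+_{ij}v_j\geq\rho(G^+)v_i/(n-1)$. So the entries along some cycle have geometric mean at least $\rho(G^+)/(n-1)$. For smaller $\lambda$, passing a single nonzero coordinate around this cycle shows that $R_1(0)$ is unbounded. The ratio $n/2$ is attained by two pools of equal size.

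Now let $G$ come from a graph. For $\lambda\leq\omega-1$, the positive multiples of the indicator vector of a largest clique lie in $A_1$. Let $\lambda>\omega$. Take a $1$-run from $0$ and stop it when the largest value $m$ occurring in it is first attained. We may assume $m>2$. Call a coordinate large if its final value exceeds $1+m/n$; the coordinate raised last is large. At an essential raise of $s_j$, all coordinates $k\neq j$ not adjacent to $j$ are below $m/n$. Given two large coordinates, apply this to the later of their last raises. It follows that they are adjacent, so there are at most $\omega$ large coordinates. The final raise now gives
\[
\lambda(m-1)<(\omega-1)m+n(1+m/n)=\omega m+n,
\]
which bounds $m$.
\end{proof}

For every $\delta>0$ it is NP-hard to approximate $\omega$ within a factor $n^{1-\delta}$ \cite{Zuc07}. The same is therefore true of $\lambda^*$.

\section{Construction of barriers and destabilizing networks}\label{sec:constr}

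\subsection{Proof of Proposition~\ref{barrier}}\label{sec:barrier}
Let $D=\{t\in\R^n:t^+\in R_r(s)\}$, and let $h_0$ be the indicator function of $\R^n\setminus D$. It is monotone by Lemma~\ref{basic}(ii), hence Lebesgue measurable. Put $h=h_0*\psi$, where $\psi$ is a smooth probability density that is positive exactly on $(-\delta,\delta)^n$. We take $\delta<\min\{\gamma(r)/2,b/n\}$, which gives (ii).

The distributional derivatives $\partial_ih_0$ are nonnegative measures. We have $h_0(t)=0$ for $t\leq s$. Since $s\notin A_r$, we also have $h_0(t)=1$ for $t>s$. So $h_0$ is not almost everywhere constant on $s+(-\delta,\delta)^n$, and one of these measures gives positive mass to this cube. This proves (i).

Consider the open set
\[
O_i=\{t\in\R^n:\ t_i<\oG_i(t^+,r)\}.
\]
If two points of $O_i$ differ only in coordinate $i$, their positive parts can be reached from each other by an $r$-move. Hence $\partial_ih_0=0$ on $O_i$, and $\partial_ih(t)=0$ whenever $t+[-\delta,\delta]^n\subset O_i$. As $O_i$ contains $\{t_i<\gamma(r)\}$, we obtain (iii).

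Let $C_i$ be the set of all $V(x)$ such that $|V(x)|\leq2b$, $V_i(x_i)\geq\gamma(r)/2$, and $\dot V_i(x,u)\geq0$ for some $\|u\|\leq r$. It is compact, because $V$ is proper and $\dot V_i$ is upper semicontinuous. By \eqref{impl} and monotonicity in $r$, it is contained in $O_i$. After decreasing $\delta$ we thus have $\partial_ih=0$ on $C_i$ for every $i$. Together with (ii) and (iii) this proves (iv).

For the last statement, replace $C_i$ by $\{t\in\Rnp:|t|\leq2b,\ t_i\leq\oG_i(t,r/2)\}$. This is a compact subset of $O_i$ that does not depend on the network. \endproof

\subsection{Proof of Theorem~\ref{converse}}\label{sec:periodic}
Take an ascent from $s$ and replace each of its points $t$ by $\max\{t,\delta\one\}$. For small $\delta$ this is an ascent from $s$ within the open orthant. For small $T>0$ we can append $n$ lowerings so that the run ends at $e^Ts$. Let $p:[0,1]\to\Rnp$ traverse the resulting polygon smoothly, monotonically on each edge, and with all derivatives vanishing at the vertices. Put
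\[
c(\theta)=e^{-\theta}p(\theta/T),\qquad0\leq\theta\leq T.
\]
Then $c$ extends to a smooth $T$-periodic curve in the open orthant with $c(0)=s$.

Let $v=c'+c$, which on $[0,T]$ equals $e^{-\theta}p'(\theta/T)/T$. The component $v_i$ is positive only on edges that raise coordinate $i$. These edges are compact, do not depend on $T$, and satisfy $p_i<\oG_i(p,r)$ throughout. We may therefore fix $T$ and then $0<\eta<\min_{i,\theta}c_i(\theta)$ so small that
\begin{equation}\label{room}
v_i(\theta)>0,\quad|y-c(\theta)|+|u-r|\leq\eta\quad\Longrightarrow\quad y_i<\oG_i(y,|u|).
\end{equation}

Let $\beta\geq0$ be smooth and supported in the $\eta$-ball of the $1$-norm on $\R^{n+1}$, with $\beta(0)=1$. The first subsystem has the state $x_1=y_1(\cos(2\pi\theta/T),\sin(2\pi\theta/T))\in\R^2$. The others have the scalar states $x_i=y_i$. The input is scalar, and the dynamics are
\[
\dot\theta=1,\qquad\dot y_i=-y_i+\beta(y-c(\theta),u-r)\,v_i(\theta).
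\]
Near $x_1=0$ this system is linear in $x$, so $f$ is smooth. Where $\beta\neq0$ we have $y=V(x)$. By \eqref{room}, the inequality $V_i\geq\oG_i(V,|u|)$ thus implies $\dot V_i\leq-V_i$. For $u\equiv r$, the curve $\theta=t$, $y=c(t)$ is a periodic solution. \endproof

\subsection{Proof of (iv)$\Rightarrow$(ii) in Theorem~\ref{homog}}\label{sec:escape}
Suppose that $R_1(0)$ is unbounded. Let $L$ be a Lipschitz constant of $\Gamma$ for the maximum norm, and let $\delta=1/(L+1)$. Round every coordinate along a $1$-run to the next strictly larger multiple of $\delta$. The result is a $2$-run, and its moves can be split into moves of length $\delta$. So infinitely many positive grid points are reachable from $\delta\one$ by such moves. By K\"onig's lemma there is an infinite sequence of these moves without repeated points, and it tends to infinity.

Let $p:[0,T)\to\Rnp$ traverse this polygon, with constant speed on each edge and so fast that $\int_0^T|p|\leq\delta/2$. Put
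\[
c(t)=p(t)-\Bigl(\int_0^t|p|\Bigr)\one,\qquad v=\dot c+c.
\]
Then $c_i\geq\delta/2$ and $v\leq\dot p$. Where $v_i>0$, coordinate $i$ is being raised, so $\Gamma_i(c)+3-c_i\geq\frac12$. Since $|c(t)|\to\infty$ as $t\to T$, the function $v$ is bounded on the set of times at which $c$ lies in a given bounded set.

Consider scalar subsystems with $V_i=|x_i|$, input $u\in\R^{n+1}$, and
\[
\dot x_i=-x_i+S(x)\Bigl(u_i^+\bigl(\Gamma_i(V(x))+\|u\|-|x_i|\bigr)^+-u_i^-x_i\Bigr).
\]
For every smooth $S>0$ this is a network with gain operator $\oG$. If $S$ is large enough, there are measurable $u_1,\ldots,u_n$ with $\sum u_i^2\leq1$ such that
\[
v_i=S(c)\bigl(u_i^+(\Gamma_i(c)+3-c_i)^+-u_i^-c_i\bigr).
\]
Choose $u_{n+1}$ so that $\|u\|=3$. Then $c$ is an unbounded solution for a bounded input, and the network is not ISS. \endproof

\section{The case of nine subsystems}\label{sec:nine}

For piecewise linear gains, \eqref{sgc} can be decided by solving finitely many linear programs. We now show that no algorithm decides the condition that replaces it. The starting point is a known consequence of Hooper's theorem \cite{Hoo66}, which states that it is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts. We recall the coding, which goes back to \cite{Moo90}; see also \cite{BBKPT01}. Let $\Delta=\{\xi\in\R^3_+:|\xi|=1\}$.

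\begin{lemma}\label{hooper}
Given a continuous piecewise affine map $F:\Delta\to\Delta$ and a nonempty finite union $P\subset\Delta$ of closed polygons, both with rational data, it is undecidable whether some forward orbit of $F$ stays in $P$.
\end{lemma}

\begin{proof}
For a machine with $a$ symbols, code the two half tapes as numbers in base $2a+1$ written with odd digits. Take one unit square for each state, and place the squares disjointly in $\Delta$ by rational affine maps. The state and the two leading digits determine pairwise disjoint closed rectangles. Let $P$ be the union of those on which the machine does not halt. On each of them one step of the machine removes and adds leading digits, so it is an affine map into one of the squares. Extend these maps to $\Delta$ by means of a rational triangulation.

A configuration that never halts gives an orbit in $P$. Conversely, suppose that the orbit of a point stays in $P$. Read off from each coordinate as many leading odd digits as possible, and complete the two strings arbitrarily. The orbit inspects only digits that were read off or that it has written itself. So the machine started in this configuration makes the same steps and never halts.
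\end{proof}

\begin{theorem}\label{undec}
Consider gain operators $\Gamma(s)+r\one$ for $n=9$, where $\Gamma$ is homogeneous, is piecewise linear with rational coefficients, and satisfies \eqref{sgc}. It is undecidable whether every network with such a gain operator is ISS. Among the operators for which this is the case, the least number $K$ of paths in Theorem~\ref{homog}(iii) is not bounded by any computable function of the description of $\Gamma$.
\end{theorem}

\begin{proof}
Let $F$ and $P$ be as in Lemma~\ref{hooper}. Extend $F$ homogeneously to $\R^3_+$; it is then Lipschitz and $|F(z)|=|z|$. Let $d(z)$ be the distance in the $1$-norm from $z$ to the cone over $P$. We write $s=(z^0,z^1,z^2)$ with three \emph{layers} $z^l\in\R^3_+$, indexed modulo $3$, and we call $|z^l|$ the mass of layer $l$. The component of $\Gamma$ belonging to $z^{l+1}_j$ is
\begin{equation}\label{machine}
\Bigl(\min\Bigl\{F_j(z^l),\ |z^l|-d(z^l)-|z^{l+2}|-\sum_{i\neq j}z_i^{l+1}\Bigr\}\Bigr)^+ .
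\end{equation}
This operator is homogeneous, rational piecewise linear, and computable from $F$ and $P$.

If $\Gamma(s)\geq s$ and $z^{l+1}\neq0$, then $|z^{l+1}|+|z^{l+2}|\leq|z^l|$. So for $s\neq0$ all layers are nonzero, and summing gives $2|s|\leq|s|$, which is impossible. Hence \eqref{sgc} holds. By Theorem~\ref{homog}, the first claim follows once we show that $R_1(0)$ is unbounded if and only if some orbit stays in $P$.

\emph{From orbits to runs.} Let $\xi\in P$ and $\lambda\geq0$. Suppose that layer $l$ holds $\lambda\xi$ and the other layers are zero. Set the entries of layer $l+1$, one after another, to $(\lambda+\frac14)F_j(\xi)$. At each step \eqref{machine} is at least $\lambda F_j(\xi)-\frac14$, so these are $1$-moves. Then lower layer $l$ to zero. Starting with $\lambda=0$ and following an orbit in $P$, we see that $R_1(0)$ is unbounded.

\emph{From runs to orbits.} Let $R_1(0)$ be unbounded. For arbitrarily large $m$ there is then a $1$-run from $0$ along which all masses are at most $m$, and at whose end some layer $l_1$ has mass $m$. We use two observations. First, during a period without essential raises in a layer, none of its entries gains more than $1$. Second, directly after an essential raise of $z_j^{l+1}$ we have
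\begin{gather}
z_j^{l+1}<F_j(z^l)+1,\label{ess1}\\
|z^{l+1}|+|z^{l+2}|+d(z^l)<|z^l|+1.\label{ess2}
\end{gather}

Let $t_1$ be the time directly after the last essential raise in layer $l_1$. Put $l_{k+1}=l_k-1$, and let $t_{k+1}$ be the time directly after the last essential raise in layer $l_{k+1}$ before $t_k$. Let $y_k$ and $w_k$ be the contents of the layers $l_k$ and $l_{k+1}$ at time $t_k$. The two observations give
\[
|y_1|\geq m-3,\qquad|w_k|>|y_k|-1,\qquad|y_{k+1}|\geq|w_k|-3,
\]
and they show that $t_{k+1}$ exists if $|w_k|>3$. Thus $|y_k|\geq m-4k$. Fix $k_0$. For large $m$ the times $t_1,\ldots,t_{k_0+1}$ exist. In what follows $k\leq k_0$, and the constants in $O(1)$ depend only on $k_0$ and $F$.

Between $t_{k+1}$ and $t_k$, the content of layer $l_{k+1}$ lies between $w_k-\one$ and $y_{k+1}+\one$. Both bounds have coordinate sum $m+O(1)$, so the content is $y_{k+1}+O(1)$ throughout this period. Inequality \eqref{ess2} at time $t_k$ gives $d(w_k)=O(1)$, and hence
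\[
d(y_{k+1})=O(1).
\]
Inequality \eqref{ess2} at time $t_{k+1}$ shows that layer $l_k$ has mass $O(1)$ at that time. Its later essential raises up to time $t_k$ obey \eqref{ess1}. So $y_k\leq F(y_{k+1})+O(1)$ in every component. As $y_k$ and $F(y_{k+1})$ both have mass $m+O(1)$, we conclude that
\[
y_k=F(y_{k+1})+O(1).
\]

Divide by $m$ and let $m\to\infty$ along a subsequence. We obtain points $\xi_k\in\Delta$ with $\xi_{k+1}\in P$ and $\xi_k=F(\xi_{k+1})$ for $k\leq k_0$. So $P$ contains orbit segments of every length, and by compactness it contains a forward orbit.

\emph{The number of paths.} For fixed $K$, statement (iii) of Theorem~\ref{homog} is a first order sentence about the real numbers, which is decidable by Tarski's theorem. A computable bound on $K$ would therefore contradict the first claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

Monotone aggregation is not needed for a Lyapunov small gain theorem. Its function is to compress every ascent into a single point, the componentwise maximum, so that one inequality and one path suffice. Without it the ascents themselves must be bounded. Under Assumption~\ref{ass} this gives an exact criterion for ISS with a common asymptotic gain, together with the least gain and a Lyapunov function. Inhibition can then certify couplings that are stronger by a factor proportional to the size of the network. The price is that the criterion is hard to evaluate for linear gains of arbitrary sign and undecidable for piecewise linear ones.

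We have shown necessity without the requirement of a common gain only for Lipschitz homogeneous operators with additive input. We also do not know whether the problem of Theorem~\ref{undec} is decidable for $3\leq n\leq8$, or for the operators \eqref{linear}.

\begin{thebibliography}{99}

\bibitem{AS03} {\sc D.~Angeli and E.~D. Sontag}, {\em Monotone control systems}, IEEE Trans. Automat. Control, 48 (2003).

\bibitem{BS18} {\sc P.~Bernard and S.~Suhr}, {\em Lyapounov functions of closed cone fields: from Conley theory to time functions}, Comm. Math. Phys., 359 (2018).

\bibitem{BBKPT01} {\sc V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis}, {\em Deciding stability and mortality of piecewise affine dynamical systems}, Theoret. Comput. Sci., 255 (2001).

\bibitem{CLSW98} {\sc F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski}, {\em Nonsmooth Analysis and Control Theory}, Springer, New York, 1998.

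\bibitem{DRW07} {\sc S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth}, {\em An ISS small gain theorem for general networks}, Math. Control Signals Systems, 19 (2007).

\bibitem{DRW10} {\sc S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth}, {\em Small gain theorems for large scale systems and construction of ISS Lyapunov functions}, SIAM J. Control Optim., 48 (2010); arXiv:0901.1842.

\bibitem{FS12} {\sc A.~Fathi and A.~Siconolfi}, {\em On smooth time functions}, Math. Proc. Cambridge Philos. Soc., 152 (2012).

\bibitem{HSS03} {\sc R.~H.~R. Hahnloser, H.~S. Seung, and J.-J. Slotine}, {\em Permitted and forbidden sets in symmetric threshold-linear networks}, Neural Comput., 15 (2003).

\bibitem{Hoo66} {\sc P.~K. Hooper}, {\em The undecidability of the Turing machine immortality problem}, J. Symbolic Logic, 31 (1966).

\bibitem{Ito06} {\sc H.~Ito}, {\em State-dependent scaling problems and stability of interconnected iISS and ISS systems}, IEEE Trans. Automat. Control, 51 (2006).

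\bibitem{JMW96} {\sc Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang}, {\em A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems}, Automatica, 32 (1996).

\bibitem{JTP94} {\sc Z.-P. Jiang, A.~R. Teel, and L.~Praly}, {\em Small-gain theorem for ISS systems and applications}, Math. Control Signals Systems, 7 (1994).

\bibitem{KJ11} {\sc I.~Karafyllis and Z.-P. Jiang}, {\em A vector small-gain theorem for general non-linear control systems}, IMA J. Math. Control Inform., 28 (2011).

\bibitem{Kaw25} {\sc C.~Kawan}, {\em The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces}, arXiv:2503.03925, 2025.

\bibitem{May03} {\sc R.~Mayr}, {\em Undecidable problems in unreliable computations}, Theoret. Comput. Sci., 297 (2003).

\bibitem{MKG21} {\sc A.~Mironchenko, C.~Kawan, and J.~Gl\"uck}, {\em Nonlinear small-gain theorems for input-to-state stability of infinite interconnections}, Math. Control Signals Systems, 33 (2021); arXiv:2007.05705.

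\bibitem{MS96} {\sc D.~Monderer and L.~S. Shapley}, {\em Potential games}, Games Econom. Behav., 14 (1996).

\bibitem{Moo90} {\sc C.~Moore}, {\em Unpredictability and undecidability in dynamical systems}, Phys. Rev. Lett., 64 (1990).

\bibitem{MS65} {\sc T.~S. Motzkin and E.~G. Straus}, {\em Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965).

\bibitem{Ruf10} {\sc B.~S. R\"uffer}, {\em Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space}, Positivity, 14 (2010).

\bibitem{Son89} {\sc E.~D. Sontag}, {\em Smooth stabilization implies coprime factorization}, IEEE Trans. Automat. Control, 34 (1989).

\bibitem{SAP15} {\sc H.~Stein Shiromoto, V.~Andrieu, and C.~Prieur}, {\em A region-dependent gain condition for asymptotic stability}, Automatica, 52 (2015).

\bibitem{Zuc07} {\sc D.~Zuckerman}, {\em Linear degree extractors and the inapproximability of Max Clique and Chromatic Number}, Theory Comput., 3 (2007).

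\end{thebibliography}
\end{document}
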